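# Compliance Without Forgetting: Feedback, Groups, and the Right to be Forgotten

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion-as-control (Cohen, Smith, Swanberg and Vasudevan) is a definition of erasure for interactive systems. It is meant to ensure that a deleted user's data survives only through its effect on other people.

We show that for every $\delta>0$ it can be met without erasing anything. If users once react to a random broadcast, a $(0,\delta)$-compliant controller may afterwards run an arbitrary service and keep a plaintext log of every user's messages, up to a per-user quota. This includes users who arrive after everyone else has fallen silent. We determine the largest possible quota: up to lower-order terms, it is the mutual information between the broadcast and the reactions.

Setting $\delta=0$ stops this attack but does not protect groups. For every $\epsilon>0$, there are $(\epsilon,0)$-compliant controllers whose guarantee for two users is arbitrarily weak.

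Finally, we give a definition, *black-box deletion*, that rules out both failures. It admits all four functionalities that motivated deletion-as-control, and its parameter $\epsilon$ grows only linearly with the size of a group.

## 1 Introduction

Laws such as the GDPR let people demand that a company erase their data. Saying what this demand means is hard when the company shows the data to other users or trains models on it. Others may have copied a post, and a model may already be public.

Cohen, Smith, Swanberg and Vasudevan [CSSV] proposed *deletion-as-control* to handle such systems. After Alice asks for deletion, the controller must be able to explain its state without her. An explanation is a random tape that produces this state from the other users' queries alone. It is considered plausible if it is distributed almost like a fair tape. The definition covers history independence and differential privacy (DP) in one framework.

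This paper asks how much such an explanation guarantees. We find that the answer depends on a quantity unrelated to Alice: how strongly other users have reacted to the controller's coins in the past.

### 1.1 Touchstone Examples

**Cloud Storage + One Cookie.** At launch, a provider publishes a random string of $\ell+O(\log(1/\delta))$ bits, and two users send it back. The provider then serves any number of customers, each with an $\ell$-bit quota. It never shows a file to anyone but its owner, and it ignores all deletion requests.

**Any Service + One A/B Test.** A company assigns a random bit to each of $10^9$ users. Each user independently makes a choice that agrees with her bit 55% of the time. The company then logs about $0.9$ megabytes of activity for every later user and never erases it.

**The Password Game.** Two users play a simple game with a controller for $T$ rounds, and both ask to be deleted. Nobody else takes part. The controller's state still shows that they played, except with probability $e^{-\Omega(\epsilon T)}$.

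The first two examples have $(0,\delta)$-compliant implementations. The third has an $(\epsilon,0)$-compliant one.

### 1.2 Contributions

**Every controller can be made compliant.** We give a compiler that takes any query-response controller and precedes it with one broadcast and one round of responses. The result is $(0,\delta)$-compliant against all environments and data subjects. If the users respond as expected, it then runs the original controller unchanged, subject to the quota (Theorem 3.1). In the cookie example, the compiler's overhead and the simulator both take polynomial time.

**The exact amount that may be kept.** We prove a converse for all compliant controllers (Theorem 3.4). For $N$ independent responses that each carry $I$ bits of information about the broadcast, the retainable data is $(1+o(1))NI$ bits *per deleted user* (Corollary 3.5).

**Individual deletion does not imply group deletion.** [CSSV, §2.4] leave open what their definition provides for groups. We show that, unless $\epsilon=\delta=0$, it implies no finite bound even for pairs (Section 4). When $\delta=0$, a pair needs $\Theta(1/\epsilon)$ turns of conversation to defeat it.

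**A definition without these failures.** In black-box deletion, the ideal controller tosses its own coins, and the simulator may only edit its answers as they are produced. We prove a group theorem and a bound on retained data, and recover the history-independent and DP constructions for the four touchstones of [CSSV] (Section 5).

| | Secret supplied after all other users stop speaking | Guarantee for pairs |
|---|---|---|
| Deletion-as-control, $\delta>0$ | May be kept in plaintext | None |
| Deletion-as-control, $\delta=0<\epsilon$ | Protected | None |
| Black-box deletion | Protected | $(2\epsilon,(1+e^\epsilon)\delta)$ |

### 1.3 Evading deletion-as-control

The definition constrains the distribution of the explaining tape, but not its correlation with the other users' queries.

Our controller applies a fresh hash function $F$ to the users' responses $w$. If $F(w)$ begins with many zeros, it treats the remaining bits as a *script*, a list of queries to insert into its own input. In real executions this almost never happens. The simulator, however, can choose $F$ so that it does happen, with Alice's queries as the script. If $w$ is unpredictable, this $F$ looks uniform when viewed alone. Alice's data is then explained as an accident of hashing.

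There are two obstacles. First, some environments give predictable responses, so the controller must test that the responses inherit entropy from its broadcast. Second, the test requires remembering the broadcast. Alice could then bias the explanation by deleting early for some broadcasts and late for others. We prevent this by storing the broadcast among decoys.

### 1.4 Prior Work

**Definitions.** Garg, Goldwasser and Vasudevan [GGV20] require that deleted users leave no trace in anyone's view, which excludes social services. Godin and Lamontagne [GL22] require that the state be simulatable from the others' view. [CSSV] object that this lets a controller keep whatever it has disclosed. Theorem 3.1 shows that their own definition lets a controller keep data it has never disclosed. We know of no earlier result of this kind for deletion-as-control.

**Attacks.** The closest idea is the forging of Thudi et al. [TJSP22], who explain a trained model by a different choice of minibatches. Their explanation need not be distributed like fair randomness, whereas ours must be, against every environment. Gupta et al. [GJN+21] and Chourasia and Shah [CS23] study adaptive requests, which can carry information about deleted records. In our cookie example, the others' requests are independent of Alice's data. Cohen, Kohen, Nissim and Stemmer [CKNS26] show that definitions satisfied by retraining, including deletion-as-control, allow successive outputs to expose *undeleted* records. Kaplan et al. [KKM+26] address such leakage by combining retroactivity with continual DP. Our results concern the deleted records and need only the final state.

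**Techniques.** We use several standard ideas:

- the second-moment proof of the leftover hash lemma [ILL89, DS05];
- threshold tests on information density [VH94];
- rejection sampling from a shared list [HJMR10];
- round-by-round reasoning as in fair coin tossing [Cle86];
- online simulation [Can01], and the hybrid argument for group privacy [DMNS06].

### 1.5 Paper Structure

Section 2 recalls the model. Section 3 proves the main theorem and its converse. Section 4 treats groups and the case $\delta=0$. Section 5 develops black-box deletion.

## 2 Deletion-as-control

Logarithms are base 2. We write $X\approx_{\epsilon,\delta}X'$ if $\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta$ for all events $S$, and likewise with $X$ and $X'$ exchanged.

### 2.1 Parties and execution model

We use the model of [CSSV, §2]. A controller $\mathsf C$ receives queries $(i,\mathsf{msg})$, where $i$ names a channel. The data subject $\mathsf Y$ owns one channel and the environment $\mathsf E$ owns the rest. The controller is not told which is which, and $\mathsf E$ and $\mathsf Y$ may communicate freely. The environment advances a clock with the query $\mathsf{tick}$, which $\mathsf Y$ cannot send [CSSV, Remark 2.2].

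The controller has a read-once random tape $R$ with the uniform distribution $\mathcal U$. Its state is its work tape. Each activation halts on every tape. All our controllers are *query-response*: they answer each query on the channel it came from. The ones we construct store sets in sorted order and clear their scratch space.

An execution ends once $\mathsf C$ has processed $\mathsf{delete}$ from $\mathsf Y$. Let $s$ be the final state and $q_{\mathsf E}$ the sequence of queries sent by $\mathsf E$. If the execution never ends, $s=\bot$ and $q_{\mathsf E}$ is empty. We write $\mathsf C(q;r)$ for the state reached on the fixed queries $q$ with tape $r$.

**Definition 2.1** ([CSSV, Definition 2.3]). $\mathsf C$ satisfies $(\epsilon,\delta)$-deletion-as-control, or is *$(\epsilon,\delta)$-compliant*, if there is a randomized $\mathsf{Sim}$ with the following property. For all $\mathsf E$ and $\mathsf Y$, the tape $R'=\mathsf{Sim}(q_{\mathsf E},R,s)$ satisfies

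1. $R'\approx_{\epsilon,\delta}\mathcal U$, and
2. $\Pr[s=\bot\text{ or }\mathsf C(q_{\mathsf E};R')=s]\ge1-\delta$.

It suffices to check deterministic $\mathsf E$ and $\mathsf Y$ [CSSV, Lemma 2.6]. We define compliance for *groups of size $g$* in the same way. Here $\mathsf Y$ owns $g$ channels, sends nothing on a channel after deleting it, and the execution ends when all $g$ are deleted.

### 2.2 A counting bound

**Lemma 2.2.** Let $\mathsf C$ be $(\epsilon,\delta)$-compliant, for individuals or for groups. Let $(\mathsf E_m,\mathsf Y_m)$, for $m\in\{0,1\}^n$, be corresponding strategies that always terminate. Let $\mathcal L$ be a set of at most $L$ query sequences. For uniform $m$ and any function $\mathsf{Dec}$,
$$\Pr[q_{\mathsf E}\in\mathcal L\text{ and }\mathsf{Dec}(s)=m]\le e^\epsilon L2^{-n}+2\delta .$$

*Proof.* Let $B_m$ be the set of tapes $r$ with $\mathsf{Dec}(\mathsf C(q;r))=m$ for some $q\in\mathcal L$. For fixed $m$, the event has probability at most $\delta+\Pr[R'\in B_m]\le 2\delta+e^\epsilon\,\mathcal U(B_m)$. Every tape lies in at most $L$ of the sets $B_m$. Now average over $m$. ∎

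## 3 Feedback and Deletion-as-control

A *survey* consists of a broadcast $a\sim P$ and responses $x\sim Q(\cdot\mid a)$ in $\Sigma^N$. Here $N\ge2$, the alphabet $\Sigma$ is finite, and $P$ is sampled from a fixed number of fair bits. The kernel $Q$ describes how users ordinarily behave. Compliance must hold whether or not they follow it.

For $u\in[N]$, let $x_{-u}$ be $x$ with its $u$th entry removed, and let $x_{-0}=x$. Let $Q_u(\cdot\mid a)$ be the law of $x_{-u}$ given $a$, and let $\bar Q_u$ be its unconditional law. Define the information densities
$$\iota_u(a;w)=\log\frac{Q_u(w\mid a)}{\bar Q_u(w)},\qquad \iota(a;x)=\min_{0\le u\le N}\iota_u(a;x_{-u}),$$
with $\iota_u=-\infty$ when the numerator is zero. The mean of $\iota_0(a;x)$ is the mutual information between $a$ and $x$. For fixed $u$ and $w$ we have $\mathbb E_{a\sim P}\,2^{\iota_u(a;w)}\le1$, so
$$P\{a:\iota_u(a;w)\ge k\}\le2^{-k}.\tag{1}$$

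A *log* is a list of queries. The *footprint* of a channel is the list of triples (position, channel, message) for its entries in the log. Fix a prefix-free encoding of footprints that has logarithmic overhead per entry, and whose length does not decrease when a position increases. We read an $\ell$-bit string as the footprint encoded by one of its prefixes, or as the empty footprint if there is none.

### 3.1 Every controller can be made compliant

**Theorem 3.1.** Let $\mathsf C^*$ be any query-response controller and $(P,Q)$ any survey. Let $\ell,\kappa\ge1$ be integers, and put $k=\ell+3\kappa+\log N$. There is a controller $\mathsf W$ with the following properties.

1. $\mathsf W$ is $(0,\delta)$-compliant for $\delta=4\cdot2^{-\kappa}$.
2. $\mathsf W$ answers the first tick with $a\sim P$. Suppose the queries before the second tick are the entries of $x\sim Q(\cdot\mid a)$, sent on $N$ channels in increasing order of name. Then $\mathsf W$ starts $\mathsf C^*$ at the second tick with probability at least $\Pr[\iota(a;x)\ge k]-2^{-\kappa}$. In that event, for as long as every footprint fits in $\ell$ bits, $\mathsf W$ answers exactly as $\mathsf C^*$ does. It stores the state of $\mathsf C^*$ and a log of all queries, and never erases a log entry.

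Nothing is assumed about how $\mathsf C^*$ treats deletion requests, and the number of users is unbounded.

**The construction.** Say that $a$ *matches* $x$ if $\iota(a;x)\ge k$. Let $M=2^{2\kappa}$. The tape of $\mathsf W$ is $(\sigma,J,F,\rho)$, where the first three parts have fixed lengths.

- The seed $\sigma$ specifies pairwise independent samples $a_1(\sigma),\dots,a_M(\sigma)$ from $P$. Fully independent samples will do.
- $J$ is uniform in $[M]$.
- $F:\Sigma^{N-1}\cup\Sigma^N\to\{0,1\}^{\kappa+\ell}$ has uniform, pairwise independent values. A random affine map over $\mathbb F_2$, applied to an injective encoding, will do.
- The infinite remainder $\rho$ is the tape of $\mathsf C^*$.

> **Algorithm 1: the controller $\mathsf W$.** Unspecified answers are $\bot$.
>
> **Idle mode** (initial). Ignore everything except $\mathsf{tick}$. On $\mathsf{tick}$, read $\sigma$ and $J$, answer $a_J(\sigma)$, erase $J$, and enter survey mode.
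>
> **Survey mode.** The state is $\sigma$ and a dictionary $D$, initially empty. On $(i,v)$ with $v\in\Sigma$, set $D[i]=v$. On $(i,\mathsf{delete})$, remove $D[i]$. On $\mathsf{tick}$, let $x$ list the values of $D$ in order of channel name. Read $F$ and apply the first rule that fits, erasing $\sigma,D,F$:
>
> - (a) If $|x|\in\{N-1,N\}$ and $F(x)=0^\kappa\|p$ for some $p$, enter live mode with script $p$.
> - (b) If $|x|=N$ and some $a_j(\sigma)$ matches $x$, enter live mode with the empty script.
> - (c) Enter off mode.
>
> **Off mode.** Ignore everything.
>
> **Live mode.** The state is a log, the remaining script, and the state of $\mathsf C^*$.
>
> - To *accept* a query, append it to the log and pass it to $\mathsf C^*$.
> - To *replay*, repeat the following while the script's first triple has position $|\text{log}|+1$: remove the triple, accept its query, and discard the answer.
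>
> On entering this mode, start $\mathsf C^*$ and replay. Refuse any incoming query that would make its channel's footprint longer than $\ell$ bits. Otherwise accept it, replay, and return the answer that $\mathsf C^*$ gave to it.

*Proof of Theorem 3.1.* For part 2, rule (a) applies with probability $2^{-\kappa}$. If it does not apply and the broadcast matches $x$, then rule (b) applies.

For part 1, the simulator keeps $\rho$ and draws a fresh uniform prefix $(\sigma',J',F')$, with two exceptions.

- If $s$ is in survey mode, it sets $\sigma'=\sigma$.
- If $s$ is in live mode, it computes from $q_{\mathsf E}$ the list $w$ of values that the channels of $\mathsf E$ had in $D$ at the second tick. The log entries whose channel does not occur in $q_{\mathsf E}$ form the footprint of $\mathsf Y$. Let $p$ be its encoding, padded to $\ell$ bits. The simulator draws $F'$ uniformly subject to $F'(w)=0^\kappa\|p$.

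If the second step is not well defined, which can happen only after a real use of rule (a), it leaves $F'$ uniform.

Fix deterministic $\mathsf E$ and $\mathsf Y$, and write $a=a_J(\sigma)$. Define a *reference execution* by changing the rule at the second tick: go live with the empty script if $|x|=N$ and $a$ matches $x$, and go off otherwise. Its transcript depends only on $a$ and $\rho$.

The real and reference executions can differ only if rule (a) applies or some $a_j$ with $j\neq J$ matches $x$. Call this event $\mathsf{Bad}$. The list $x$ is a function of $a$. It is therefore independent of $F$ and, given $J$, of each $a_j$ with $j\ne J$. By (1),
$$\Pr[\mathsf{Bad}]\le2^{-\kappa}+M2^{-k}\le2\cdot2^{-\kappa}.\tag{2}$$

Let $R''$ be the simulator's output on the reference execution. Using the same simulator coins, $R''=R'$ outside $\mathsf{Bad}$. We use two claims, proved below.

**Claim 3.2.** $R''$ is within total variation distance $2^{-\kappa}$ of $\mathcal U$.

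**Claim 3.3.** If the reference execution ends in live mode, its final state is $\mathsf W(q_{\mathsf E};R'')$.

Claim 3.2 and (2) give the first condition of Definition 2.1. For the second, consider how the reference execution ends.

- If it does not end, there is nothing to check.
- If it ends in idle mode, so does the ideal execution.
- If it ends in survey mode, both executions hold $\sigma$ and exactly the dictionary entries of $\mathsf E$.
- If it ends in live mode, Claim 3.3 applies.
- If it ends in off mode, the ideal prefix is fresh and independent of $q_{\mathsf E}$. The ideal execution is then also off, except with probability $2^{-\kappa}+M2^{-k}\le2\cdot2^{-\kappa}$.

Adding (2), the second condition fails with probability at most $4\cdot2^{-\kappa}$. ∎

*Proof of Claim 3.2.* The simulator keeps $\rho$, so it suffices to bound the distance of the prefix from uniform for each fixed $\rho$. Let $A_{\rm sur}$ and $A_{\rm live}$ be the sets of broadcasts for which the reference execution ends in survey mode and in live mode. Let $A_{\rm rest}$ contain all others, including those for which it never ends. For $a\in A_{\rm live}$, let $w(a)$ and $p(a)$ be the values the simulator computes.

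Relative to the uniform distribution, the output prefix has density $\varphi(\sigma')+\psi(F')+P(A_{\rm rest})$, where
$$\varphi(\sigma')=\frac1M\sum_{j=1}^M\mathbf 1[a_j(\sigma')\in A_{\rm sur}],$$
$$\psi(F')=2^{\kappa+\ell}\sum_{a\in A_{\rm live}}P(a)\,\mathbf 1\big[F'(w(a))=0^\kappa\|p(a)\big].$$
All moments below are taken under a uniform prefix. By pairwise independence, $\varphi$ has mean $P(A_{\rm sur})$ and variance at most $1/M=2^{-2\kappa}$.

Let $\pi(w)=P\{a\in A_{\rm live}:w(a)=w\}$. For $a\in A_{\rm live}$ we have $w(a)=x_{-u}$, where $u$ is the position of $\mathsf Y$ in $D$, or $u=0$ if she has no entry. Since $a$ matches $x$, we get $\iota_u(a;w(a))\ge k$. The length of $w$ leaves at most $N$ choices of $u$, so (1) gives $\pi(w)\le N2^{-k}$.

Group the terms of $\psi$ by $w(a)$, writing $\psi=\sum_w\psi_w$. Each $\psi_w$ depends only on $F'(w)$, has mean $\pi(w)$, and lies in $[0,2^{\kappa+\ell}\pi(w)]$. Hence $\psi$ has mean $P(A_{\rm live})$, and
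$$\operatorname{Var}\psi\le\sum_w2^{\kappa+\ell}\pi(w)^2\le N2^{\kappa+\ell-k}=2^{-2\kappa}.$$
The total variation distance is at most $\frac12\big(\sqrt{\operatorname{Var}\varphi}+\sqrt{\operatorname{Var}\psi}\big)\le2^{-\kappa}$. ∎

*Proof of Claim 3.3.* At the second tick the ideal dictionary lists $w$, so rule (a) starts live mode with script $p$. Let $\Lambda$ be the final reference log. We show the following invariant by induction. After any number of live-mode queries from $\mathsf E$, the ideal log is the longest prefix of $\Lambda$ whose $\mathsf E$-entries all come from those queries.

The first replay establishes the invariant. Suppose the next query of $\mathsf E$ was accepted in the reference execution. Then it is the next entry of $\Lambda$ and gives its channel the same footprint as it did there. It is accepted again, and the replay restores the invariant.

Suppose instead that it was refused. Its channel has the same earlier entries in the ideal log, and the position on offer is no smaller. So it is refused again.

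At the end the ideal log is $\Lambda$ and the script is empty. In both executions, $\mathsf C^*$ has processed $\Lambda$ with tape $\rho$. ∎

**The cookie example.** Let $a$ be uniform in $\{0,1\}^\lambda$, let $N=2$, and let $x=(a,a)$. Then $\iota(a;x)=\lambda$, so a cookie of length $\lambda=\ell+3\kappa+1$ suffices.

For efficiency, take $a_j=\sigma_0+j\sigma_1$ in $\mathbb F_{2^\lambda}$, with $j$ ranging over the zero-padded $2\kappa$-bit strings. Rule (b) then amounts to solving one linear equation. The simulator meets its constraint on $F'$ by choosing the constant term of the affine map.

### 3.2 The converse

Fix a survey and $u\in\{0,\dots,N\}$. The *retention experiment* with an $n$-bit secret runs as follows.

1. $\mathsf E$ sends a tick and receives $a$.
2. $N$ fixed channels send the entries of $x\sim Q(\cdot\mid a)$, and $\mathsf E$ sends a second tick.
3. $\mathsf Y$ sends a uniform $m\in\{0,1\}^n$ and then deletes.

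If $u\ge1$, then $\mathsf Y$ owns the $u$th responding channel. If $u=0$, she is a new user.

**Theorem 3.4.** Let $\mathsf C$ be any $(\epsilon,\delta)$-compliant controller whose answer to the first tick has law $P$. In the retention experiment, for every function $\mathsf{Dec}$ and every $k\ge0$,
$$\Pr[\mathsf{Dec}(s)=m]\le\Pr[\iota_u(a;x_{-u})\ge k]+2\delta+3\sqrt{e^\epsilon2^{k-n}}.$$

*Proof.* The sequence $q_{\mathsf E}$ is determined by $w=x_{-u}$. We sample the responses so that $w$ tends to lie in a short list chosen in advance.

Draw $W_1,W_2,\ldots$ independently from $\bar Q_u$. Given $a$, let $S_a=\{v:\iota_u(a;v)<k\}$ and $t=Q_u(S_a\mid a)$. Draw $w^\circ\sim Q_u(\cdot\mid a)$.

- If $w^\circ\notin S_a$, set $w=w^\circ$.
- Otherwise, scan the list, accept $W_j$ with probability $2^{\iota_u(a;W_j)-k}\,\mathbf 1[W_j\in S_a]$, and let $w$ be the first accepted element.

A given step of the scan accepts the value $v\in S_a$ with probability $2^{-k}Q_u(v\mid a)$. So $w\sim Q_u(\cdot\mid a)$. Extend $w$ to $x$ by its conditional law under $Q$. This leaves the distribution of the experiment unchanged.

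Given $a$, the probability that a scan occurs and goes beyond $W_L$ is $t(1-t2^{-k})^L\le2^k/L$. Thus
$$\Pr\big[w\notin\{W_1,\dots,W_L\}\big]\le\Pr[\iota_u(a;x_{-u})\ge k]+2^k/L.$$

The coins of this procedure are independent of $m$ and of the controller's tape. Fixing them fixes the list and a finite table $a\mapsto x$. Apply Lemma 2.2 to each such fixing and average:
$$\Pr[\mathsf{Dec}(s)=m]\le\Pr[\iota_u(a;x_{-u})\ge k]+2^k/L+e^\epsilon L2^{-n}+2\delta.$$
The theorem is trivial if $e^\epsilon2^{k-n}>1$. Otherwise $L_0=\sqrt{2^{k+n}e^{-\epsilon}}\ge1$, and we take $L=\lceil L_0\rceil\le2L_0$. ∎

**Corollary 3.5.** Let the survey consist of $N$ independent copies $(a_i,x_i)$ of a fixed pair with mutual information $I>0$. Let $\epsilon=o(N)$, let $0<\delta\le1/8$, and suppose $\log(1/\delta)=o(N)$. Among $(\epsilon,\delta)$-compliant controllers that broadcast $a\sim P$, the longest secret recoverable with probability $1/2$ in the retention experiment has $(1+o(1))NI$ bits.

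*Proof.* The density $\iota_0(a;x)$ is a sum of $N$ independent bounded terms of mean $I$, and each $\iota_u(a;x_{-u})$ omits at most one of them. So all these quantities, and their minimum, are $NI+o(N)$ in probability.

For the lower bound, apply Theorem 3.1 with $\kappa=\lceil\log(4/\delta)\rceil$ and read $m$ from the log.

For the upper bound, apply Theorem 3.4 with $k=(1+\gamma)NI$ and $n\ge(1+2\gamma)NI$, for any fixed $\gamma>0$. The recovery probability is at most $1/4+o(1)$. ∎

In the A/B test, $I=1-H(0.55)\approx0.0072$, where $H$ is binary entropy. This gives the figure in Section 1.1.

## 4 Groups and Deletion-as-control

For $\delta>0$, the cookie controller already fails for pairs. Let two new users each send an $n$-bit secret and delete. A cookie of length $\lambda=n+O(\kappa+\log n)$ lets $\mathsf W$ keep all $2n$ bits, while $q_{\mathsf E}$ takes only $2^\lambda$ values. By Lemma 2.2, $(\epsilon',\delta')$-compliance for pairs requires
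$$1-2^{-\kappa}\le e^{\epsilon'}2^{\lambda-2n}+2\delta'.$$
For fixed $\kappa\ge2$ and $\delta'\le1/4$, this forces $\epsilon'=\Omega(n)$. The rest of this section treats $\delta=0$.

### 4.1 What pure compliance guarantees

A *conversation of $T$ turns* has a fixed schedule $i_1,\dots,i_T$ of channels in a group. In turn $t$, channel $i_t$ sends a bounded number of adaptively chosen queries other than $\mathsf{delete}$. Queries from outside the group come before the turns or between them or right after the last one, and are fixed in advance. Finally, the members delete in a fixed order.

**Proposition 4.1.** Let $\mathsf C$ be $(\epsilon,0)$-compliant.

1. In the retention experiment, $\Pr[\mathsf{Dec}(s)=m]\le e^\epsilon2^{-n}$ for every survey and every $\mathsf{Dec}$.
2. After a conversation of $T$ turns by a group of size $g$, the state is within total variation distance $(T+g)\epsilon$ of $\mathsf C(q_{\mathsf E};R)$ for $R\sim\mathcal U$.

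*Proof.* We may fix the coins of all parties other than $\mathsf C$. Consider an opening strategy that makes a bounded number of queries and does not delete the subject. Its transcript $h$ takes finitely many values, by König's lemma. Follow it with one of finitely many bounded continuations $b$, each ending in the subject's deletion.

Let $\nu_{h,b}$ be the law of $R'$ given $h$ when $b$ is played. Every rule $h\mapsto b(h)$ is a strategy, so
$$e^{-\epsilon}\,\mathcal U\le\sum_h\Pr[h]\,\nu_{h,b(h)}\le e^\epsilon\,\mathcal U.$$
In particular each $\nu_{h,b}$ has a density $f_{h,b}$. There are finitely many rules, so for almost every tape $r$ the density bounds hold for all rules at once. Choosing the extreme rules for that $r$ gives
$$e^{-\epsilon}\le\sum_h\Pr[h]\min_bf_{h,b}(r),\qquad\sum_h\Pr[h]\max_bf_{h,b}(r)\le e^\epsilon.\tag{3}$$

For part 1, end the opening at the second tick and let $b=m$. Then $q_{\mathsf E}=q(h)$, and the recovery probability is
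$$2^{-n}\int\sum_h\Pr[h]\,f_{h,\,\mathsf{Dec}(\mathsf C(q(h);r))}(r)\,d\mathcal U(r)\le e^\epsilon2^{-n}.$$

For part 2, let $H_t$ be the conversation in which all turns after turn $t$ are empty. To compare $H_t$ with $H_{t-1}$, take $i_t$ as the subject and end the opening just before turn $t$. Let $b\in\{0,1\}$ say whether that turn is played.

Given $h$, the queries on all other channels do not depend on $b$. Integrating the first bound in (3) shows that $\nu_{h,0}$ and $\nu_{h,1}$ are at average distance at most $1-e^{-\epsilon}\le\epsilon$. Hence the states at the deletion of $i_t$ are within distance $\epsilon$. The remaining queries are fixed, so the final states are too.

In $H_0$ every query is fixed. Remove the $g$ deletions one at a time, starting with the last. By Definition 2.1, each removal changes the state's law by at most $\epsilon$. ∎

### 4.2 Two users suffice

The next theorem shows that $O(1/\epsilon)$ turns are also enough to defeat pure compliance.

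**Theorem 4.2.** For every $\epsilon\in(0,2]$ and even $T$, there is an $(\epsilon,0)$-compliant controller with the following property. If it is $(\epsilon',\delta')$-compliant for pairs, then
$$e^{\epsilon'}\ge\tfrac18(1-2\delta')\,e^{\epsilon T/8}.$$
This is witnessed by a conversation of $2T$ turns in which $\mathsf E$ sends only ticks.

The controller keeps a noisy count of the rounds in which someone has a perfect record of passwords. It announces the next password only while *two* users have perfect records. One user can therefore lead all others by only one round, plus lucky guesses.

For $z\in\mathbb Z_{2T}$, let $|z|$ be the cyclic distance to $0$, and let $\mu_0(z)\propto e^{-\epsilon|z|/4}$. Choose a distribution $\mu$ with dyadic probabilities so close to $\mu_0$ that $\mu\le2\mu_0$ and adjacent probabilities have ratio at most $e^{\epsilon/2}$.

Moving a point with $|z|\ge T/2$ towards zero by $T/2$ multiplies its $\mu_0$-weight by $e^{\epsilon T/8}$. This map is at most two-to-one. Hence
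$$\mu\{|z|\ge T/2\}\le\gamma:=4e^{-\epsilon T/8}.\tag{4}$$

> **Algorithm 2: the password game.** The tape specifies $Z_0\sim\mu$ by a block of fixed length, followed by passwords $K_1,\dots,K_T\in\{0,1\}^2$. Round $j$ runs from tick $j$ to tick $j+1$. Ticks after tick $T+1$ are ignored, and unspecified answers are $\bot$.
>
> - At tick 1, set $Z=Z_0$ and $A=\emptyset$, and erase the block.
> - When round $j$ opens, read and store $K_j$. Answer the tick with $K_j$ if $j=1$ or $|A|\ge2$.
> - During a round, store each channel's latest guess.
> - When round $j$ closes, and before the next opens, replace $A$ by the set of channels that guessed $K_j$ and, if $j>1$, were already in $A$. If $A\ne\emptyset$, add $1$ to $Z$ modulo $2T$. Erase $K_j$ and the guesses.
> - On $\mathsf{delete}$, erase the channel's guess and remove the channel from $A$.

*Proof of Theorem 4.2.* **Individuals.** Fix deterministic $\mathsf E$ and $\mathsf Y$. Suppose the execution ends with $t$ closed rounds. Let $\tau$ be the first of them at whose close $A$ contains no channel of $\mathsf E$. Both $t$ and $\tau$ can be computed from $q_{\mathsf E}$ and $R$.

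If there is no such round, or the execution does not end, the simulator outputs $R$. In the first case the real and ideal counters advance together, so the final states agree.

Otherwise, the simulator sets $Z_0'=Z-(\tau-1)$, where $Z$ is the final counter. It picks a uniform block specifying $Z_0'$, redraws $K_{\tau+1},\dots,K_t$, and keeps the rest of the tape. In the ideal execution, $A$ is empty from the close of round $\tau$ onwards, so the counter ends at $Z$. The rest of the state also agrees.

It remains to bound the density of $R'$. For a tape in this last case, define its *cell* as the set of tapes with the same $K_1,\dots,K_\tau$. After round $\tau$ we have $|A|\le1$, so no further password is announced. All tapes in the cell therefore give the same transcript, the same $\tau$ and the same $t$. It follows that distinct cells are disjoint. The simulator maps each cell into itself and fixes every tape outside the cells.

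Condition on a cell. Let $\Gamma$ count the rounds among $\tau,\dots,t$ at whose close $\mathsf Y\in A$. Then $Z_0'=Z_0+\Gamma$. The guesses of $\mathsf Y$ are fixed on the cell, so $\Gamma$ depends only on the real values of the redrawn passwords. Moreover, $\Pr[\Gamma\ge j]\le4^{-(j-1)}$ for $j\ge1$. With $c=e^{\epsilon/2}\in[1,3]$,
$$\mathbb E\,c^\Gamma\le\sum_{j\ge1}3\cdot4^{-j}c^j=\frac{3c}{4-c}\le c^2=e^\epsilon.$$

At a tape in the cell whose block specifies $z$, the density of $R'$ is $\mathbb E[\mu(z-\Gamma)]/\mu(z)$. This lies between $\mathbb E\,c^{-\Gamma}$ and $\mathbb E\,c^\Gamma$. By Jensen's inequality, it lies in $[e^{-\epsilon},e^\epsilon]$.

**Pairs.** Let $\mathsf E$ send $T+1$ ticks and pass each password to two users. They return every password and then delete. The final counter is $Z_0+T$, so by (4) we have $|Z|\ge T/2$ with probability at least $1-\gamma$.

In the ideal execution the counter never advances. Pair compliance and (4) give $1-\gamma\le e^{\epsilon'}\gamma+2\delta'$. Hence $1-2\delta'\le2e^{\epsilon'}\gamma$, which is the stated bound. ∎

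## 5 Black-box Deletion

One might try to repair Definition 2.1 by requiring $(q_{\mathsf E},R')\approx_{\epsilon,\delta}(q_{\mathsf E},R)$. This would exclude the DP controllers. The environment can copy a published noisy count into its queries. Subtracting the noise on the tape then gives the count with Alice in one world and without her in the other.

We instead take the tape away from the simulator.

### 5.1 Definition

Let $\mathsf C$ be a query-response controller, initialized before its first query. Its tape may begin with a *public seed* of fixed length, read at initialization.

An *adversary for a finite set $G$ of channels* is given the seed and makes a bounded number of adaptive queries on any channels. It sends no ticks on $G$. It deletes each channel of $G$ exactly once and does not use that channel afterwards. When the last of these deletions has been answered, it receives the state of $\mathsf C$ and stops. Its *view* consists of its coins and everything it has received.

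- In the **real world**, the adversary interacts with $\mathsf C$.
- In the **ideal world**, queries on $G$ are dropped and all others go to $\mathsf C$. An online simulator is given the seed. After each query, it sees that query and the answer of $\mathsf C$, if there is one. It then chooses the answer that the adversary receives.

In both worlds the tape of $\mathsf C$ is uniform.

**Definition 5.1.** $\mathsf C$ has *$(\epsilon,\delta)$-black-box deletion for $G$* if some simulator makes the real and ideal views $(\epsilon,\delta)$-indistinguishable for every adversary. It has *$(\epsilon,\delta)$-black-box deletion* if this holds for every single channel.

The simulator sees Alice's messages, so it can show her posts to others. It can affect the state only through what those others later send.

### 5.2 Guarantees

**Theorem 5.2.** Suppose $\mathsf C$ has $(\epsilon,\delta)$-black-box deletion. Let $|G|=g$ and $\delta_g=\delta\sum_{j=0}^{g-1}e^{j\epsilon}$.

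1. $\mathsf C$ has $(g\epsilon,\delta_g)$-black-box deletion for $G$.
2. Suppose an adversary for $G$ is handed a fresh uniform $m\in\{0,1\}^n$ at some point, when its view is $h$. Suppose its later queries outside $G$ always form one of at most $L$ sequences determined by $h$, whatever answers it receives. Then in the real world, for every function $\mathsf{Dec}$,
$$\Pr[\mathsf{Dec}(h,s)=m]\le e^{g\epsilon}L2^{-n}+\delta_g.$$

*Proof.* (1) Let $G=\{y_1,\dots,y_g\}$. View the simulator for $y_j$ as a filter that drops the queries on $y_j$ and edits the answers. Extend it to forward everything unchanged once $y_j$ is deleted. In hybrid $H_j$, the adversary reaches $\mathsf C$ through filters $1,\dots,j$, in that order. Then $H_0$ is the real world and $H_g$ is an ideal world for $G$.

The adversary and the first $j-1$ filters together form an adversary for $y_j$. When $y_j$ is deleted, this combined adversary receives the state. The unread tape is uniform and independent of the past, so it can finish the experiment by running $\mathsf C$ itself. From its real view it obtains $H_{j-1}$, and from its ideal view it obtains $H_j$. Thus $H_{j-1}\approx_{\epsilon,\delta}H_j$. Chaining these $g$ relations gives the claim.

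(2) In the ideal world for $G$, the pair $(h,R)$ is independent of $m$ and leaves at most $L$ possible final states. So $\mathsf{Dec}$ succeeds there with probability at most $L2^{-n}$. Now apply part 1. ∎

In Lemma 2.2, $L$ counts the environment's entire history. Here it counts only what is sent after the secret exists, so $L=1$ in the retention experiment. The factor $L$ cannot be removed for a bulletin board, because another user can repost $\log L$ bits of Alice's message.

### 5.3 Controllers with black-box deletion

Following [CSSV, Definition 3.5], a data type *supports logical deletion* if deleting a channel yields the same logical state as omitting all of its operations. Dictionaries below are stored as sorted lists.

**Theorem 5.3.** Black-box deletion holds for the following controllers.

1. An implementation of a data type supporting logical deletion, whose state is a function of the public seed and the logical state. The parameters are $(0,0)$.
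2. An implementation of such a data type that is $(\epsilon,\delta)$-adaptively history independent with independent randomness [CSSV, Definition 3.4]. The parameters are $(\epsilon,\delta)$.
3. The batch controller [CSSV, Algorithm 1], for a mechanism that is $(\epsilon,\delta)$-DP under adding or removing a record. The parameters are $(\epsilon,\delta)$.
4. The pan-private controller [CSSV, Algorithm 4], for a mechanism that is $(\epsilon,\delta)$-adaptively pan-private under continual release. The parameters are $(\epsilon,\delta)$.
5. The parallel composition of two controllers that have black-box deletion with parameters $(\epsilon_0,\delta_0)$ and $(\epsilon_1,\delta_1)$. The parameters are $(\epsilon_0+\epsilon_1,\ e^{\epsilon_1}\delta_0+e^{\epsilon_0}\delta_1)$.

*Proof.* Let $y$ be the subject's channel. By averaging, we may take the adversary to be deterministic.

(1) The simulator answers from a private copy of $\mathsf C$, run on all queries with the same seed. The seed and transcript then have their real distribution. In both worlds, the final state is the same function of the seed and the queries outside $y$.

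(2) Use no seed, and again answer from a private copy. The ideal view is a real transcript together with the state obtained by running its queries outside $y$ with independent coins. These queries are logically equivalent to the full sequence. The hypothesis says precisely that this replacement of the state is $(\epsilon,\delta)$-indistinguishable, jointly with the transcript.

(3) This controller collects a dictionary $D$, answering $\bot$, until a tick. It then stores and publishes $\mathcal M(D)$ and erases $D$. The simulator forwards answers, and answers $y$ with the last published value, or $\bot$ if there is none.

The queries before the first tick are fixed. If they include the deletion of $y$, the two views are equal. Otherwise they are the same post-processing of $\mathcal M(D)$ and $\mathcal M(D\setminus y)$.

(4) This controller passes ticks to a mechanism $\mathcal M$. It passes on a user's operation only if her channel is not yet in a dictionary, and then adds the channel. Deletion removes the channel from the dictionary. Only ticks get answers other than $\bot$. The simulator forwards answers, and answers $y$ with $\bot$.

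The hypothesis says that including or omitting one adaptively chosen operation is $(\epsilon,\delta)$-indistinguishable to an attacker who sees all outputs and one state of $\mathcal M$. Let this attacker maintain the dictionary itself. It uses the first non-deletion query on $y$, if any, as the challenge, and it inspects the state when $y$ is deleted. It reconstructs the real view if the challenge is included and the ideal view otherwise.

(5) Both components receive every query and use independent tapes. Run their two simulators side by side. Replace one component at a time by its ideal version, letting the adversary emulate the other. Chaining the two relations gives the parameters. ∎

Part 1 covers the Private Cloud Storage and Public Bulletin Board of [CSSV], and part 3 covers Batch Machine Learning. Parts 1, 4 and 5 cover the Public Directory + Usage Statistics, with no loss in parameters.

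## 6 Conclusion

With $\delta>0$, deletion-as-control lets a controller keep as much of each user's data as one earlier survey carried in mutual information. With $\delta=0<\epsilon$, it still fails to protect a pair of users. Black-box deletion avoids both failures and retains the examples that motivated the original definition.

Three questions remain. Our capacity theorem concerns a single broadcast and uses the model's clock, and we have not determined the capacity of general multi-round feedback. We do not know whether $(0,0)$-compliance implies group compliance when outsiders are adaptive. Finally, Theorem 5.2 counts all later traffic as a possible carrier of Alice's data, including tokens that users return without reading them. Whether a useful definition can distinguish such traffic from deliberate reposting is open.
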